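# Facility Location with Tour Distances to Within Any Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A facility is to be placed so as to minimize the expected length of a shortest tour through the facility and a random group of customers. Earlier heuristics guarantee a relative error of 25% for groups of four in the rectilinear plane, and 50% on networks. We show that, for an explicit list of groups of any size, a location with relative error at most $\varepsilon$ can be found deterministically in time $N^{2^{O(1/\varepsilon)}}$, where $N$ is the input length. This holds for rectilinear distances in any dimension and for all networks. On networks, or when the dimension is part of the input, the exponent cannot be reduced to $2^{o(1/\varepsilon)}$ unless the Exponential Time Hypothesis fails.

## INTRODUCTION

The Weber problem charges a facility for a separate trip to each customer. Suppose instead that a vehicle leaves the facility each day, visits everyone who has called, and returns by the shortest route. The callers vary from day to day, and the facility should make the expected route as short as possible. This is the Traveling Salesman Location Problem of Burness and White [7].

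Drezner, Steiner and Wesolowsky [8] solved the planar rectilinear problem exactly for groups of at most three customers. For groups of four they replaced each group by its enclosing rectangle and proved that the relative error is at most $1/4$ (their Theorem 17). Their bound grows linearly with the group size. Simchi-Levi and Berman [21] obtained an error of at most $1/2$ on networks for groups of any size, and studied the planar problem in [20]. Bertsimas [4] sharpened the network bound by a factor depending on the demand probabilities. The problem on trees is treated in [3].

We replace these constants by any $\varepsilon>0$ (Theorem 9). In a fixed dimension this can be done by combining a grid search with Arora's tour approximation scheme [1]. That approach fails on networks and in unrestricted dimension, where rectilinear tour lengths have no polynomial approximation scheme unless P = NP [22]. The optimal *value* is then hard to approximate even for a single group. We show that a nearly optimal *location* can nevertheless be found. We also show that, under the Exponential Time Hypothesis, the doubly exponential dependence on $1/\varepsilon$ is necessary (Theorem 13). The algorithm is of theoretical interest only.

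As in [8], each group is replaced by a simpler object, and the objective is enclosed between two bounds. Our simpler objects are sparse subsets of the group. The omitted points contribute an amount that is hard to compute but almost independent of the facility, so it can be ignored. The separation into sparse and dense parts comes from work on metrics of bounded doubling dimension by Bartal, Gottlieb and Krauthgamer [2] and Gottlieb [13]. Here no bound on the dimension is assumed.

We first study the tours of a single group.

## Optimal Tours

Let $d$ be a metric, and let $B(z,r)$ be the closed ball with center $z$ and radius $r$. All input data are rational. For a finite nonempty set $A$, let $\tau(A)$ be the length of a shortest tour through $A$. It is $0$ for one point and twice the distance for two. We write $A+x$ for $A\cup\{x\}$.

Skipping points never lengthens a tour. Hence $\tau$ is monotone, $\tau(A)\ge 2\operatorname{diam}A$, and every closed walk visiting $A$ has length at least $\tau(A)$. Adding a round trip between $x$ and $y$ gives

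$$|\tau(A+x)-\tau(A+y)|\le 2d(x,y). \tag{1}$$

For an integer $K\ge2$, call a finite set $V$ **$K$-sparse** if $\tau(A)\le K\operatorname{diam}A$ for every nonempty $A\subseteq V$.

**Lemma 1:** Let $V$ be $K$-sparse.

(a) Every subset of $V$ is $K$-sparse, and $V+x$ is $(K+2)$-sparse for every $x$.

(b) If $A\subseteq V$ lies in a ball of radius $R$ and has pairwise distances at least $r>0$, then $|A|\le\max\{1,2KR/r\}$.

**Proof:** Part (a) follows from the definition and from $\tau(A+x)\le\tau(A)+2\operatorname{diam}(A+x)$. In (b), if $|A|\ge2$, then $r|A|\le\tau(A)\le2KR$. ∎

We use three known facts about a graph $G$.

* Suppose that for every vertex set $W$ one can delete at most $k$ vertices so that each remaining component contains at most half of $W$. Then $G$ has treewidth $O(k)$ [10, Section 11.2].
* If $G$ has treewidth $k$, a tree decomposition of width $O(k)$ can be found deterministically in time $2^{O(k)}$ times a polynomial [10, Section 11.2].
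* Given a decomposition of width $k$, a shortest Hamiltonian cycle can be found deterministically in time $2^{O(k)}$ times a polynomial [5].

**Lemma 2:** In a connected graph with nonnegative edge lengths and treewidth $k$, a shortest closed walk through all vertices can be found in time $2^{O(k)}$ times a polynomial.

**Proof:** We first reduce the degrees (compare [17]). Take a decomposition of width $O(k)$. By duplicating bags, arrange that its tree has maximum degree three and that the graph edges are assigned to distinct bags containing their ends. Give each vertex one copy for every bag containing it, and join its copies in adjacent bags by edges of length zero. Place each original edge between the copies in its bag.

The new graph has maximum degree four, treewidth $O(k)$, and the same optimal walk length. Some optimal walk uses each edge at most twice, and so visits each vertex at most four times. Replace each vertex by four twins joined to one another at length zero, with all twins of adjacent vertices joined at the original length. A shortest Hamiltonian cycle now corresponds to a shortest closed walk, and the treewidth is still $O(k)$. ∎

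## Tours through sparse sets

The next proof uses the standard spanner built on nested nets [11] and the smallest-ball separator argument (see [14]).

**Theorem 3:** Let $V$ be a $K$-sparse set of $n$ points and let $J$ be a positive integer. A number $h(V)$ with

$$\tau(V)\le h(V)\le(1+2/J)\,\tau(V)$$

can be computed deterministically in time $(nJ)^{O(K^2J)}$ times a polynomial in the input length.

**Proof:** Assume $n\ge2$. Put

$$I=\lceil\log_2(nJ)\rceil,\qquad r_i=2^{-i}\operatorname{diam}V,\qquad \beta=12J+2.$$

Greedily choose $V_0\subseteq\dots\subseteq V_I\subseteq V$, where $V_i$ is maximal with pairwise distances at least $r_i$. Every point of $V$ is within $r_i$ of $V_i$. Form a graph $G$ on $V_I$ by joining $u,v\in V_i$ with an edge of *level* $i$ and length $d(u,v)$ whenever $d(u,v)\le\beta r_i$.

*Distances.* We show by induction on $d(u,v)$ that $d_G(u,v)\le(1+1/J)d(u,v)$. Let $i\le I$ be the largest index with $d(u,v)\le12Jr_i$. If $i=I$, the two points are equal or adjacent. Otherwise $r_i<d(u,v)/(6J)$. Choose $u',v'\in V_i$ within $r_i$ of $u,v$ respectively. They are equal or adjacent, and induction applies to the pairs $u,u'$ and $v,v'$. Thus

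$$d_G(u,v)\le d(u,v)+2r_i+2(1+1/J)r_i\le d(u,v)+6r_i,$$

as required.

Let $h(V)$ be $2nr_I$ plus the length of a shortest closed walk through all vertices of $G$. The term $2nr_I$ pays for round trips to the omitted points and is at most $\tau(V)/J$. The walk has length at most $(1+1/J)\tau(V)$. This gives the stated bounds.

*Separators.* Let $W\subseteq V_I$ be nonempty. We claim that deleting at most $4K\beta(I+1)$ vertices leaves at most $(1-1/(16K))|W|$ points of $W$ in each component.

Choose $z\in V$ and $r\ge0$, with $r$ as small as possible, such that $B(z,r)$ contains at least $|W|/(16K)$ points of $W$. If $r=0$, then $|W|\le16K$ and we delete $W$. Suppose $r>0$. By Lemma 1(b), at most $8K$ balls of radius $r/2$ centered in $V$ cover $V\cap B(z,2r)$. By the minimality of $r$, the ball $B(z,2r)$ therefore contains at most half of $W$.

Draw $t$ uniformly from $[r,2r]$, and delete each vertex in $B(z,t)$ that has a neighbor outside this ball. There are at most $\max\{1,4Kr/r_i\}$ points in $V_i\cap B(z,2r)$. Each is deleted because of a level $i$ edge with probability at most $\min\{1,\beta r_i/r\}$. Each level thus contributes at most $4K\beta$ deletions in expectation, and some $t$ achieves the claimed total. Every remaining component lies inside $B(z,2r)$ or outside $B(z,r)$. This proves the claim.

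While some component contains more than half of the original $W$, apply the claim to the part of $W$ in that component. At most $16K$ rounds are needed. Hence $G$ has treewidth $O(K^2JI)$, and Lemma 2 completes the proof. ∎

## Tours through arbitrary sets

Fix a finite nonempty set $S$ and a positive integer $J$, and put

$$K=2^{J+5}J.$$

A **clustering** is a partition of $S$ with one point of each part chosen as its *center*. We write $C$ for the set of centers and $c(u)$ for the center of the cluster containing $u$. The first step is a covering argument of Vitali type.

**Lemma 4:** One can find in polynomial time a clustering, and weights $w(g)\ge0$ on its clusters, such that $C$ is $K$-sparse and

$$\operatorname{diam}g\le2w(g),\qquad \sum_g w(g)\le16\,\tau(S)/K.$$

**Proof:** Double a minimum spanning tree to obtain a directed tour $T$ of length at most $2\tau(S)$. For $a\in S$, let $\mu(a,r)$ be the length of $T$ after all points outside $B(a,r)$ are skipped. This is a bounded, nondecreasing, right-continuous step function of $r$. Define

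$$\rho(a)=\max\{r\ge0:\mu(a,r)\ge Kr\}.$$

Equality holds at the maximum. So $K\rho(a)$ is one of the at most $|S|$ values of $\mu(a,\cdot)$, and it is easily computed.

Scan the points in nonincreasing order of $\rho$. If a point is within $4\rho(c)$ of an existing center $c$, put it in the cluster of one such center. Otherwise make it a new center. Give the cluster of $c$ the weight $4\rho(c)$. The diameter bound is immediate, and distinct centers satisfy

$$d(c,c')>4\max\{\rho(c),\rho(c')\}. \tag{2}$$

Let $A\subseteq C$ have at least two points and diameter $\Delta$, and let $c\in A$. By (2), $\Delta>\rho(c)$. Therefore $\tau(A)\le\mu(c,\Delta)<K\Delta$, and $C$ is $K$-sparse.

It remains to bound the weights. Let $\ell_u$ be the length of the edge of $T$ leaving $u$. Fix a center $c$ with $\rho=\rho(c)>0$. Each edge $ab$ of the tour defining $\mu(c,\rho)$ has length at most $2\rho$ and replaces a path of $T$. These paths are edge-disjoint.

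On the path from $a$ to $b$, the edges whose tails lie in $B(c,2\rho)$ have total length at least $d(a,b)/2$. This is clear if the path stays in that ball. Otherwise its initial part, up to the first point outside the ball, has length greater than $\rho$. Consequently

$$K\rho(c)\le\mu(c,\rho(c))\le2\sum_{u\in S\cap B(c,2\rho(c))}\ell_u .$$

By (2), the balls $B(c,2\rho(c))$ are disjoint. Summing gives $\sum_c\rho(c)\le4\tau(S)/K$. ∎

A tour may cross between these clusters many times along short edges. To control such crossings we let the clusters grow and merge, and stop at a random scale. This adapts the ball construction of Jerrard [15] and Sandier [19], using the moat bookkeeping of Goemans and Williamson [12].

**Lemma 5:** One can compute in polynomial time a probability distribution on at most $|S|$ clusterings with the following properties.

(a) The set $C$ is always $K$-sparse.

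(b) Always $d(u,c(u))\le\tau(S)/J$ for all $u\in S$.

(c) For all $u,v\in S$,

$$\mathbb E\Big[\big(d(u,c(u))+d(v,c(v))\big)\,\mathbf 1_{c(u)\ne c(v)}\Big]\le\frac4J\,d(u,v).$$

**Proof:** Start at time $s=1$ with the clustering of Lemma 4, and give each point a load $y_u=0$. As $s$ increases to $2^J$, increase $y_u$ at a rate $w_u(s)$ equal to the weight of the current cluster of $u$. Whenever points $a,b$ in different clusters satisfy $y_a+y_b=d(a,b)$, merge their clusters, add the two weights, and keep one of the two centers.

There are at most $|S|-1$ mergers. After the data are scaled to integers, each merger time solves a linear equation and multiplies the common denominator by a sum of two cluster weights. The process can therefore be computed exactly in polynomial time. The set of centers only shrinks, which gives (a).

For any $u,v$ in the same cluster $g$, including $u=v$, we have

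$$d(u,v)+y_u+y_v\le2s\,w(g). \tag{3}$$

This holds at $s=1$, and between mergers both sides increase at the same rate. Suppose $g$ and $g'$ merge through $a\in g$ and $b\in g'$. For $u\in g$ and $v\in g'$,

$$d(u,v)+y_u+y_v\le\big(d(u,a)+y_u+y_a\big)+\big(d(b,v)+y_b+y_v\big)\le2s\big(w(g)+w(g')\big).$$

So (3) is preserved. Since the total weight does not change,

$$d(u,c(u))\le2s\,w_u(s)\le2^{J+1}\cdot16\,\tau(S)/K=\tau(S)/J.$$

This is (b).

Choose $j$ uniformly from $\{0,\dots,J-1\}$ and stop at a uniform time in $[2^j,2^{j+1}]$. The stopping time has density at most $2/(Js)$, and each clustering has a rational probability. The expectation in (c) is at most

$$\int_1^{2^J}\frac{2}{Js}\cdot2s\,\big(w_u(s)+w_v(s)\big)\,\mathbf 1_{c(u)\neq c(v)}\,ds .$$

This equals $4/J$ times the increase of $y_u+y_v$ while $u$ and $v$ are in different clusters. By the merging rule, that increase is at most $d(u,v)$. ∎

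**Theorem 6:** For the distribution of Lemma 5, define

$$H_S(x)=\mathbb E\,h(C+x),\qquad \kappa_S=\mathbb E\sum_g\tau(g),$$

where $h$ is given by Theorem 3 with sparsity $K+2$. Then for every point $x$,

$$\tau(S+x)\le H_S(x)+\kappa_S\le(1+14/J)\,\tau(S+x). \tag{4}$$

**Proof:** Attaching a tour of each cluster to a tour of $C+x$ gives a closed walk through $S+x$. Hence $\tau(S+x)\le\tau(C+x)+\sum_g\tau(g)$, which proves the left inequality.

For the right inequality, regard $x$ as an additional point forming its own cluster, with $c(x)=x$. Fix an optimal tour of $S+x$. Replace each edge $uv$ between different clusters by the path $u,c(u),c(v),v$. This adds at most $2d(u,c(u))+2d(v,c(v))$.

The middle edges $c(u)c(v)$ form a closed walk through $C+x$. For each cluster $g$, the remaining edges within $g$ form closed walks through its center which together visit all of $g$. The modified tour therefore has length at least $\tau(C+x)+\sum_g\tau(g)$.

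By Lemma 5(c), the edges with both ends in $S$ add at most $8\tau(S+x)/J$ in expectation. By Lemma 5(b), the two edges at $x$ add at most $4\tau(S)/J$. Finally, replacing $\tau(C+x)$ by $h(C+x)$ adds at most $2\tau(S+x)/J$. ∎

The number $\kappa_S$ does not depend on $x$, and we shall never need to compute it.

## Optimal facility location

There are $n$ customers and a list of nonempty groups $S_i$, with probabilities $p_i$ summing to one. The problem is

$$\underset{x}{\text{minimize}}\quad F(x)=\sum_i p_i\,\tau(S_i+x). \tag{5}$$

Let $x^*$ be an optimal location and $N$ the input length. We consider two settings.

* In the **network problem**, the customers and the permitted locations belong to a given finite metric space. Allowing locations inside the arcs of an undirected network changes nothing: $F$ is concave along each arc, so some node is optimal.
* In the **rectilinear problem**, the customers lie in $\mathbb R^D$ with $d(a,b)=\sum_j|a_j-b_j|$, and $x$ ranges over all of $\mathbb R^D$. The dimension $D$ is part of the input.

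**Example.** Enclosing rectangles cannot give arbitrarily small error, even for four points. Give the group $\{(0,0),(1,2),(2,1),(3,3)\}$ probability $1-p$ and the group $\{(0,3)\}$ probability $p$. The heuristic of [8] selects $(0,3)$, the only point in both rectangles. A tour of length 12 through the first group consists of two monotone chains from $(0,0)$ to $(3,3)$. These cannot contain all of $(0,3)$, $(1,2)$ and $(2,1)$. Tour lengths on integer points are even, so $F(0,3)\ge14(1-p)$. On the other hand, $F(0,2)=12(1-p)+2p$. As $p\to0$, the limiting error is at least $1/6$.

For bounded groups in the plane there is an elementary remedy. Choose $a_i\in S_i$ and let $x_0$ solve the Weber problem for the points $a_i$ with weights $p_i$. Then $d(x_0,x^*)\le2\sum_ip_id(a_i,x^*)\le F(x^*)$, so $F(x_0)\le3F(x^*)$ by (1). Search a grid of mesh $\varepsilon F(x_0)/6$ covering $B(x_0,F(x_0))$. By (1), this gives relative error at most $\varepsilon$ after $O(\varepsilon^{-2})$ evaluations of $F$.

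In high dimension such a grid is too large. We use medians of small samples instead, as Li, Ma and Wang [16] did for consensus strings.

**Lemma 7:** In the rectilinear problem, let $k\ge5$ be odd, and let $X_k$ be the set of coordinatewise medians of $k$-tuples of customers, with repetition allowed. Then $|X_k|\le n^k$ and

$$\min_{x\in X_k}F(x)\le(1+4/\sqrt k)\,F(x^*).$$

**Proof:** Let $a_i,b_i$ be the neighbors of $x^*$ on an optimal tour of $S_i+x^*$, with $x^*$ counted as a separate stop. They may coincide. Let $\nu$ put mass $p_i/2$ on each of $a_i$ and $b_i$, and set $\Phi(x)=2\,\mathbb E_{a\sim\nu}\,d(x,a)$. Keeping all visiting orders fixed shows that

$$F(x)\le F(x^*)+\Phi(x)-\Phi(x^*),\qquad \Phi(x^*)\le F(x^*).$$

It suffices to prove $\mathbb E\,\Phi(\tilde x)\le(1+4/\sqrt k)\Phi(x^*)$, where $\tilde x$ is the median of $k$ independent samples from $\nu$.

A coordinate $j$ and a threshold $\theta$ divide space into the sides $x_j\le\theta$ and $x_j>\theta$. Charge a location the $\nu$-mass of the opposite side. Integrating this charge over $\theta$ and summing over $j$ gives $\Phi/2$.

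Let $q\le1/2$ be the mass of the lighter side. Every location is charged at least $q$. If $q=1/2$, there is no excess. Otherwise $\tilde x$ is charged an extra $1-2q$ exactly when most samples lie on the lighter side. By Chebyshev's inequality, the expected excess is at most

$$\min\Big\{1-2q,\ \frac{4q}{k(1-2q)}\Big\}.$$

If $q<1/4$, the second term is at most $8q/k\le4q/\sqrt k$. If $q\ge1/4$, the geometric mean of the two terms is $2\sqrt{q/k}\le4q/\sqrt k$. Integration proves the lemma. ∎

## Locating the facility with tours of any size

**Corollary 8:** Let $H(x)=\sum_ip_iH_{S_i}(x)$ and $\kappa=\sum_ip_i\kappa_{S_i}$. For every $x$,

$$F(x)\le H(x)+\kappa\le(1+14/J)\,F(x).$$

**Proof:** Average (4) over the groups. ∎

**Theorem 9:** Let $0<\varepsilon\le1$. In both the network and the rectilinear problem, with groups of any size, a location $\hat x$ satisfying

$$F(\hat x)\le(1+\varepsilon)\,F(x^*)$$

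can be found deterministically in time $N^{2^{O(1/\varepsilon)}}$.

**Proof:** In the network problem, let $X$ be the set of permitted locations. In the rectilinear problem, let $X=X_k$, where $k$ is the least odd integer with $k\ge144/\varepsilon^2$. In either case a best point $x^\circ$ of $X$ satisfies $F(x^\circ)\le(1+\varepsilon/3)F(x^*)$.

Take $J=\lceil42/\varepsilon\rceil$ and let $\hat x$ minimize $H$ over $X$. By Corollary 8,

$$F(\hat x)\le H(\hat x)+\kappa\le H(x^\circ)+\kappa\le(1+\varepsilon/3)^2F(x^*)\le(1+\varepsilon)F(x^*).$$

For each candidate and each group, we apply Theorem 3 at most $n$ times. There are $N^{O(1/\varepsilon^2)}$ candidates, and $K^2J=2^{O(1/\varepsilon)}$. This gives the running time. ∎

If customers call independently, the groups are too many to list. The usual sampling argument covers this case. Days without calls cost nothing, so we condition on a nonempty group. Such a group can be sampled by first drawing the lowest-numbered caller and then the later ones.

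**Corollary 10:** Suppose that the list of groups is replaced by access to independent samples from their distribution. A location with relative error at most $\varepsilon$ can then be found with probability at least $4/5$, in time $N^{2^{O(1/\varepsilon)}}$.

**Proof:** Take $X$ and $x^\circ$ as above. The set $X$ does not depend on the distribution. For any group $S$ and any $a\in S$, we have $2d(x,a)\le\tau(S+x)$. Averaging and using (1) gives, for $x\in X$,

$$|\tau(S+x)-\tau(S+x^\circ)|\le2d(x,x^\circ)\le F(x)+F(x^\circ)\le2F(x).$$

Draw $\lceil8\eta^{-2}\ln(10|X|)\rceil$ groups, and let $\hat F$ be the resulting empirical objective. By Hoeffding's inequality, with probability at least $9/10$ every $x\in X$ satisfies

$$F(x)-F(x^\circ)\le\hat F(x)-\hat F(x^\circ)+\eta F(x).$$

By Markov's inequality, $\hat F(x^\circ)\le10F(x^\circ)$ with probability at least $9/10$.

Use Corollary 8, as in Theorem 9, to find $\hat x\in X$ with $\hat F(\hat x)\le(1+\eta)\hat F(x^\circ)$. When both events hold, $(1-\eta)F(\hat x)\le(1+10\eta)F(x^\circ)$. Taking $\eta=\varepsilon/40$ completes the proof. ∎

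## Locating the facility with only two groups

We now show that the running time in Theorem 9 reflects a real difficulty. In the construction below, the decision to visit one point is passed down a binary tree whose weights halve at each level. Similar trees occur in the Steiner tree examples of Borchers and Du [6]. Forcing a tour along a curve by closely spaced points is a standard device [18].

We use the following consequence of the PCP theorem [9]. There is a rational $\gamma\in(0,1)$ for which it is NP-hard to distinguish two cases for a 3-CNF formula with $M$ clauses, each variable occurring at most five times:

* **Case a:** the formula is satisfiable.
* **Case b:** every assignment violates at least $\gamma M$ clauses.

By adding clauses on new variables and halving $\gamma$, we may assume that $M\ge2$ is a power of two.

Take a complete binary tree whose leaves are the clauses, and let $w(t)$ be the number of leaves in the subtree at node $t$. Build a graph with one clique for each node $t$, all of whose vertices have weight $w(t)$. For an internal node the clique is $\{t^0,t^1\}$. For a leaf it consists of $t^0$ and one vertex for each literal of the clause. Also join $t^1$ to $u^0$ whenever $u$ is a child of $t$, and join complementary literals.

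Let $o$ be the vertex $t^0$ of the root, and write $w_v$ for the weight of a vertex $v$. The degrees are bounded, and the total vertex weight $\Omega$ is $O(M\log M)$. Put $b_0=\Omega-\sum_tw(t)$, and let $b_1$ be the least weight of a vertex cover containing $o$.

**Lemma 11:** The least weight of a vertex cover is $b_0$. In Case a, $b_1=b_0$. In Case b, $b_1\ge b_0+\gamma M$.

**Proof:** Vertex covers are the complements of independent sets. An independent set takes at most one vertex from each clique, and the vertices $t^0$ form an independent set. This proves the first statement. In Case a, take instead all vertices $t^1$ and one true literal from each clause.

In Case b, consider an independent set avoiding $o$. Call a node *empty* if no vertex of its clique is taken. The complementary cover has weight $b_0$ plus the sum of $w(t)$ over the empty nodes.

If the path from the root to a leaf has no empty node, induction down the path shows that no vertex $t^0$ on it is taken. A literal is therefore taken at the leaf. The literals taken are consistent, so at least $\gamma M$ leaves have none. Each such leaf lies in the subtree of an empty node. Hence the empty nodes have total weight at least $\gamma M$. ∎

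We next realize vertex covers as rectilinear tours. Use one coordinate for every vertex and one for every edge of the graph. For $e=uv$, put $\lambda_e=w_u+w_v$, and let $\Lambda=\sum_e\lambda_e=O(M\log M)$.

Parametrize the broken line

$$(x_u,x_v):\quad (w_u,0)\to(w_u,w_v)\to(0,w_v)$$

by arc length $\sigma\in[0,\lambda_e]$. Let $\Gamma_e$ consist of the points for which $(\sigma,x_e)$ lies on the boundary of the square $[0,\lambda_e]\times[\lambda_e,2\lambda_e]$ and all other coordinates vanish. Distances on $\Gamma_e$ equal planar rectilinear distances in $(\sigma,x_e)$. Every point of $\Gamma_e$ has $x_u=w_u$ or $x_v=w_v$.

Divide each square into *steps* of length $\delta=1/(4(6\Lambda+2\Omega))$, starting at a corner. Let $S$ consist of all division points and the origin. Let $z_v$ be the point with $x_v=w_v$ and all other coordinates zero. In particular, $d(0,z_o)=M$. The whole construction has size polynomial in $M$.

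**Lemma 12:** We have

$$6\Lambda+2b_0-1\le\tau(S)\le6\Lambda+2b_0,$$

$$6\Lambda+2b_1-1\le\tau(S+z_o)\le6\Lambda+2b_1.$$

**Proof:** Given a vertex cover, assign each edge to one of its ends in the cover. For each $v$ in the cover, make a round trip from the origin to $z_v$. From $z_v$, for each edge $e$ assigned to $v$, travel $\lambda_e$ to a corner of $\Gamma_e$, go around the square, and return. Each edge costs $6\lambda_e$. This proves both upper bounds.

For the lower bounds, take an optimal tour of $S$ or of $S+z_o$, and let $L$ be its length. Replace every tour edge joining the same or adjacent sides of one square by consecutive steps of the same total length. Call the other edges *long*. Each has length at least one, so there are at most $L$ of them.

If a square has $j\ge1$ unused steps, they divide its points into $j$ arcs. By connectivity, each arc contains an end of a long edge. There are thus at most $2L$ unused steps in all. Add two copies of each, and then remove one copy of every step of every square. What remains is a multigraph $Z$ with even degrees and with

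$$\operatorname{length}(Z)\le(1+4\delta)L-4\Lambda. \tag{6}$$

The union of $Z$ and the squares is connected. We may therefore order the nontrivial components of $Z$ so that the first contains the origin and each later one meets a square met earlier. The *base point* of the first component is the origin. For each later component, choose as base point one of its points on a previously met square $\Gamma_f$.

Assign each square $\Gamma_e$ to the first component meeting it. At a meeting point, some end $v$ of $e$ has $x_v=w_v$, and we let the component *select* one such $v$. If $z_o$ is present, its component also selects $o$. The selected vertices form a vertex cover, which contains $o$ if $z_o$ is present.

Each component is a closed walk, so its length is at least twice the sum of the ranges of its coordinates. Comparison with the base point gives the following bounds.

* Each assigned square $\Gamma_e$ gives range at least $\lambda_e$ in coordinate $e$.
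* Each selected vertex $v$ gives range at least $w_v$ in coordinate $v$, except possibly when $v$ is an end of $f$.
* If a later component selects any vertex, it contains a point off $\Gamma_f$. Coordinate $f$ then has range at least $\lambda_f$, which is the total weight of both ends of $f$.

Summing over the components gives $\operatorname{length}(Z)\ge2\Lambda+2b$, where $b=b_0$ for $S$ and $b=b_1$ for $S+z_o$. By (6) and the choice of $\delta$,

$$L\ge\frac{6\Lambda+2b}{1+4\delta}\ge6\Lambda+2b-1.\qquad∎$$

The Exponential Time Hypothesis implies that 3-SAT on $\ell$ variables cannot be decided in time $2^{o(\ell)}$.

**Theorem 13:** There is a constant $c_0>0$ for which it is NP-hard to find a location with relative error at most $c_0/\log N$. This holds with only two groups, both for the network problem and for the rectilinear problem with the dimension part of the input. Consequently, for either problem:

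(a) unless P = NP, no deterministic algorithm attains error $\varepsilon$ in time $2^{O(1/\varepsilon)}N^{O(1)}$;

(b) under the Exponential Time Hypothesis, no deterministic algorithm attains error $\varepsilon$ in time $N^{2^{o(1/\varepsilon)}}$.

**Proof:** Use the groups $S$ and $\{z_o\}$, with probabilities in the ratio $1:\gamma/2$. In the network version the permitted locations are the points of $S+z_o$. Up to a constant factor the objective is

$$f(x)=\tau(S+x)+\gamma\,d(x,z_o).$$

Put $A=6\Lambda+2b_0=O(M\log M)$. Call $x$ *near* if $d(x,z_o)\le\gamma M/4$, and *far* otherwise. We apply Lemmas 11 and 12.

In Case a, $f(z_o)\le A$, while every far point has

$$f(x)\ge A-1+\gamma^2M/4.$$

In Case b, $f(0)\le A+\gamma M$, while by (1) every near point has

$$f(x)\ge\tau(S+z_o)-\gamma M/2\ge A+3\gamma M/2-1.$$

For large $M$, a far point in Case a or a near point in Case b exceeds the optimum by at least $\gamma^2M/8$. The optimum is $O(M\log M)$, and $N\ge M$. Hence, for a small enough $c_0$, any location with error at most $c_0/\log N$ is near in Case a and far in Case b. Finding one distinguishes the two cases.

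With $\varepsilon$ of order $1/\log N$, the running time in (a) is polynomial, and that in (b) is $2^{N^{o(1)}}$. Since $N$ is polynomial in the size of the original 3-SAT instance, both statements follow. ∎

Under the Exponential Time Hypothesis, Theorems 9 and 13 therefore agree up to the constant in the top exponent. The lower bound uses growing dimension and does not apply to the plane.
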